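# Recovery of weak edges in dynamic networks with frequent structural breaks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how weak an edge of a time-varying network can be and still be recovered, a question left open by Xu, Chen and Wu. The data form a high-dimensional nonlinear time series with finitely many moments, whose cumulative functional dependence decays like $h^{-A}$ in the lag $h$. The covariance matrix drifts smoothly and jumps at unknown times that are at least $m$ steps apart. For graphs of bounded degree on $p$ nodes, the minimax detection boundary for an edge that lasts $N\ge m$ steps is shown to be of order
$$\sqrt{\log p/N}+m^{-(1+A)}.$$
It is attained in time $O(Np^2\log^2N)$ by a two-step method that cancels the effect of the change points without locating any of them. The second term persists at every sample size: a stationary series with an edge of that order can have exactly the same law as a mixture of piecewise stationary series in which the edge is always absent.

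## 1. Introduction

A network records which pairs in a large collection of variables interact directly. In the partial correlation graph, the edges are the nonzero off-diagonal entries of the precision matrix. For Gaussian data this is the conditional independence graph.

Sparse precision matrices that are constant in time have been studied both for independent samples [3, 15, 18] and for time series [4]. Time-varying ones have mostly been treated by kernel smoothing [24] or by segmentation [8, 11]. Xu, Chen and Wu [22] combined the two approaches for nonlinear, heavy-tailed, piecewise locally stationary series. They locate a bounded number of large jumps, smooth between them, and recover the edges above a threshold of order at least $(\log p/n)^{1/3}$. After their Proposition 4.2 they ask how far weaker edges can be recovered, and suggest treating this as a multiple testing problem.

Evidence for a weak edge has to be accumulated over a long period, during which the rest of the network changes. Existing results fall short of this in three ways. First, inference for time-varying graphs and correlations [13, 14] works at nonparametric rates. Time averages of smooth functions of a covariance matrix can be estimated at the parametric rate [10], but that theory concerns semimartingales of fixed dimension. Second, methods that pool many regimes assume independent observations, and they need either known regime boundaries and Gaussian data [19] or a pooling bias that is small by assumption [23]. Third, every regime brings its own nuisance parameters, as in the problem of Neyman and Scott [17]. Bias corrections exist when the regimes are known [6], but we know of no result that says how much of the bias can be removed under temporal dependence.

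In this paper we answer the question of [22] for graphs of bounded degree. Suppose the change points are at least $m$ steps apart. We prove that the minimax rate for estimating the average precision matrix over an interval of length $N\ge m$, and for recovering its support, is
$$\sqrt{\frac{\log p}{N}}+\frac1{m^{1+A}}. \tag{1}$$
The jumps can have any size, and their number can be proportional to $n$. A single segment determines its precision matrix only to order $m^{-1/2}$. Nevertheless, the rate for i.i.d. data is attainable if and only if $m\gtrsim (N/\log p)^{1/(2+2A)}$. We also show that the $L_1$ sparsity condition of [22] alone does not permit such a rate.

Our method has two steps. The first estimates time averages of inverses of small covariance submatrices by a Neumann series, whose factors are computed from separated blocks of data. To the required accuracy, the bias caused by the change points is linear in the block length, so it cancels between two block lengths. The second step chooses the submatrices greedily.

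Several ingredients have precedents. Polynomials in a covariance matrix were used to approximate its inverse in [12]. That jumps bias a lagged statistic linearly in the lag was used for scalar variance estimation in [9, 16]. Our second step combines a greedy analysis in the spirit of [5] with the double selection of [1]. The resemblance between regime switching and long memory is well known [7]. Our lower bound is an exact identity of this kind for short memory.

We use the following notation. For a matrix, $|\cdot|_\infty$, $|\cdot|_F$, $|\cdot|_2$ and $|\cdot|_{L_1}$ are the largest absolute entry, the Frobenius norm, the spectral norm and the largest absolute column sum. For a vector, $|\cdot|$ is the Euclidean norm. For a random variable, $\|Z\|_q=(\mathbb E|Z|^q)^{1/q}$. An interval is a set of consecutive integers. Constants $C,c>0$, and those implicit in $O(\cdot)$, depend only on the fixed parameters $A,q,K,L,M,d,s,\kappa$ introduced below.

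Section 2 describes the model and Section 3 the method. Section 4 states the upper and lower bounds, which are proved in Section 5.

## 2. Time series model

Let $\varepsilon_i$, $i\in\mathbb Z$, be i.i.d. random vectors of any dimension and let $\mathcal F_i=(\ldots,\varepsilon_{i-1},\varepsilon_i)$. As in [22], we observe
$$X_i=H(\mathcal F_i;\,i/n)\in\mathbb R^p,\qquad i=1,\ldots,n,$$
where $H$ is measurable, $\mathbb EX_i=0$ and $p\ge3$. Put $\Sigma_i=\mathbb EX_iX_i^\top$ and $\Omega_i=\Sigma_i^{-1}=(\omega_{i,jk})$. If $Z$ is a function of the innovations, $Z^{\{l\}}$ denotes its value after $\varepsilon_l$ is replaced by an independent copy.

**Definition 2.1** (Dependence adjusted norm [20, 21]). Let
$$\theta_{h,j}=\sup_{0\le t\le1}\big\|H_j(\mathcal F_h;t)-H_j(\mathcal F_h;t)^{\{0\}}\big\|_{2q},\qquad \|X_{\cdot j}\|_{2q,A}=\sup_{h\ge0}\,(h+1)^A\sum_{h'\ge h}\theta_{h',j}.$$

**Assumption 2.2** (Dependence and moments). For some $A>0$ and $q\ge2+A$, we have $\|X_{ij}\|_{2q}\le K$ and $\|X_{\cdot j}\|_{2q,A}\le K$ for all $i,j$.

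If these bounds hold with $2<q<2+A$, our upper bounds apply with $q-2$ in place of $A$. We do not claim that they are then sharp.

**Assumption 2.3** (Piecewise smoothness and spacing). There is a set $\mathcal T\subset\{2,\ldots,n\}$ of change points, any two of which differ by at least the integer $m\ge1$, such that $|\Sigma_i-\Sigma_{i-1}|_\infty\le L/n$ for all $i\in\{2,\ldots,n\}\setminus\mathcal T$.

The piecewise locally stationary processes with separated change points studied in [22] satisfy this condition with $m\asymp n$. We need no second derivatives and no lower bound on the jumps.

**Assumption 2.4** (Conditioning). The eigenvalues of every $\Sigma_i$ lie in $[M^{-1},M]$, where $M\ge2$.

For an interval $I\subset\{1,\ldots,n\}$ of length $N$, let $\bar\Omega_I=(\bar\omega_{jk})=N^{-1}\sum_{i\in I}\Omega_i$. Define two sets of pairs of distinct nodes:
$$\mathcal E(I)=\big\{\{j,k\}:\omega_{i,jk}\ne0\text{ for some }i\in I\big\},\qquad \mathcal E^*(I;u)=\big\{\{j,k\}:|\bar\omega_{jk}|\ge u\big\}.$$
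We call the members of $\mathcal E^*(I;u)$ the significant edges. They include every edge that keeps its sign and has magnitude at least $u$ throughout $I$.

**Assumption 2.5** (Sparsity on $I$). The graph with edge set $\mathcal E(I)$ has maximum degree at most $d$.

We write $\mathcal P(m,I)$ for the class of processes that satisfy Assumptions 2.2–2.5.

## 3. Method: bias cancellation and support recovery

Pooling observations across a change point can give the wrong graph. Take the two $3\times3$ correlation matrices with $\sigma_{13}=\sigma_{23}=\pm x$ and $\sigma_{12}=x^2$, where $0<x<1$. Neither has the edge $\{1,2\}$, yet it is the only edge of their average. We therefore estimate averages of inverses,
$$Q(S)=\frac1N\sum_{i\in I}(\Sigma_{i,SS})^{-1},\qquad S\subset\{1,\ldots,p\}.$$

**Step 1: averaged inverses.** Fix $S$ and put $B_i=\mathrm{Id}-\Sigma_{i,SS}/M$. The eigenvalues of $B_i$ lie in $[0,\rho]$, where $\rho=1-M^{-2}$. Hence
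$$(\Sigma_{i,SS})^{-1}=M^{-1}\sum_{r\ge0}B_i^r. \tag{2}$$
Let $\lambda=(1+\rho)/2$, and let $\Pi$ clip the eigenvalues of a symmetric matrix to $[-\lambda,\lambda]$. For a block length $g$, define
$$\hat B_{t,g}=\mathrm{Id}-\frac1{Mg}\sum_{i=t}^{t+g-1}X_{i,S}X_{i,S}^\top,\qquad P_{t,r}(g)=\Pi(\hat B_{t,g})\,\Pi(\hat B_{t+2g,g})\cdots\Pi(\hat B_{t+2(r-1)g,g}).$$
Consecutive blocks in this product are separated by gaps of length $g$. Set
$$w=\min(m,\lfloor\sqrt N\rfloor),\qquad R=\min(\lfloor w/4\rfloor,\lceil M^2\log N\rceil),\qquad g_r=\lfloor w/(4r)\rfloor.$$
Let $I'$ be the set of $t$ for which $\{t,\ldots,t+w-1\}\subset I$. Our estimator of $Q(S)$ is
$$\hat Q(S)=\frac1{M|I'|}\sum_{t\in I'}Z_t,\qquad Z_t=\mathrm{Id}+\sum_{r=1}^R\big\{2P_{t,r}(g_r)-P_{t,r}(2g_r)\big\}. \tag{3}$$
The matrix $Z_t$ uses only $X_t,\ldots,X_{t+w-1}$. Note also that $|I'|\ge3N/4$, and that $g_r\ge w/(8r)$ for $r\le R$.

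**Step 2: selection.** Let $J=\lceil2dM^4\rceil$. For each node $j$, start from $S=\{j\}$ and repeat the following $d$ times. Add to $S$ the $J$ nodes $l\notin S$ with the largest values of $\hat Q(S\cup\{l\})_{jj}$, or all remaining nodes if there are fewer than $J$. Call the final set $S_j$. Define the symmetric matrix $\hat\Omega_I=(\hat\omega_{jk})$ and the estimated edge set by
$$\hat\omega_{jk}=\hat Q(S_j\cup S_k)_{jk}\quad(j\le k),\qquad \hat{\mathcal E}(I;u)=\big\{\{j,k\}:j\ne k,\ |\hat\omega_{jk}|\ge u\big\}.$$

The estimator $\hat\Omega_I$ uses $m$, $M$ and $d$, but not $A$ or $q$. It requires $O(p^2)$ evaluations of (3), each costing $O(N\log^2N)$ operations on matrices of bounded size.

## 4. Theoretical results

We first give the upper bounds and then show that they cannot be improved. Throughout, fix $\kappa$ with $0<\kappa<A$ and $\kappa\le1/2-1/q$. For $0<\alpha\le1$, put
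$$\epsilon_N(\alpha)=\sqrt{\frac{\log(p/\alpha)}N}+\frac1{m^{1+A}}.$$

**Proposition 4.1** (Rate of convergence for averaged inverses). Let Assumptions 2.2–2.4 hold and fix $s\ge1$. With probability at least $1-\alpha-Cp^2(w/N)^{q\kappa}$,
$$\max_{1\le|S|\le s}|\hat Q(S)-Q(S)|_\infty\le C\epsilon_N(\alpha).$$

**Theorem 4.2** (Rate of convergence for the precision matrix). For every process in $\mathcal P(m,I)$, with probability at least $1-\alpha-Cp^2(w/N)^{q\kappa}$,
$$|\hat\Omega_I-\bar\Omega_I|_\infty\le C\epsilon_N(\alpha).$$

Since $w\le\sqrt N$, the term $p^2(w/N)^{q\kappa}$ tends to zero when $p=o(N^{q\kappa/4})$. Any polynomial growth of the dimension is therefore allowed if the data have enough moments.

**Theorem 4.3** (Support recovery and multiple testing). Let Assumptions 2.2–2.4 hold, and let $\mathcal I$ be a deterministic family of intervals on each of which Assumption 2.5 holds. Put $u_I=C_0\,\epsilon_{|I|}(\alpha/|\mathcal I|)$ for a sufficiently large constant $C_0$. With probability at least $1-\alpha-Cp^2\sum_{I\in\mathcal I}|I|^{-q\kappa/2}$,
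$$\mathcal E^*(I;2u_I)\subset\hat{\mathcal E}(I;u_I)\subset\mathcal E(I)\qquad\text{for all }I\in\mathcal I.$$

The second inclusion controls the familywise error over the hypotheses "$\{j,k\}$ is absent throughout $I$". The first shows that an edge of constant sign and magnitude at least $u\ge Cm^{-(1+A)}$ is found on any $I\in\mathcal I$ within its lifetime that has length at least $Cu^{-2}\log(np/\alpha)$. No neighbourhood of the change points is excluded. When $m\asymp n$ and the edge lasts a fixed fraction of the sample, the threshold $(\log p/n)^{1/3}$ of [22] is lowered to $(\log p/n)^{1/2}$.

The next result explains the second term of (1). In it and in Theorem 4.5 we assume that $d\ge2$ and that $K$ exceeds a constant depending only on $q$.

**Theorem 4.4** (Breaks can imitate an edge exactly). For all $n,m\ge1$ and $p\ge3$, the class $\mathcal P(m,\{1,\ldots,n\})$ contains a stationary process $\mathbb P_*$ and a family of piecewise stationary processes $\mathbb P_z$, whose change points are multiples of $m$, with the following properties.

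(i) Under $\mathbb P_*$, $|\omega_{i,12}|\ge m^{-(1+A)}/3200$ for all $i$.

(ii) Under every $\mathbb P_z$, $\omega_{i,12}=0$ for all $i$.

(iii) As laws of $(X_1,\ldots,X_n)$, $\mathbb P_*=\int\mathbb P_z\,\pi(dz)$ for some probability measure $\pi$.

Thus no test for this edge has power above its size, whatever the sample size and even if the possible break dates are known. Conditionally on a latent scalar series, the processes are Gaussian with bounded variances, so heavy tails play no part. They are not jointly Gaussian, and we claim no such barrier for the Gaussian subclass.

**Theorem 4.5** (Minimax lower bound). Suppose that $N\ge\max(m,\log p)$, and let $u=c\,\epsilon_N(1)$ for a sufficiently small absolute constant $c$. For all estimators $\tilde{\mathcal E}$ and $\tilde\Omega$ based on $X_1,\ldots,X_n$,
$$\inf_{\mathcal P(m,I)}\mathbb P\big(\mathcal E^*(I;u)\subset\tilde{\mathcal E}\subset\mathcal E(I)\big)\le\frac58,\qquad \sup_{\mathcal P(m,I)}\mathbb P\big(|\tilde\Omega-\bar\Omega_I|_\infty\ge u/2\big)\ge\frac38.$$

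Theorems 4.2, 4.3 and 4.5 show that (1) is the minimax rate for both estimation and support recovery when $m\le N$ and $p=o(N^{q\kappa/4})$. In particular, the number of equally spaced change points that can be tolerated without loss in the rate is of exact order
$$N^{\frac{1+2A}{2+2A}}(\log p)^{\frac1{2+2A}}.$$

Finally, Assumption 2.5 cannot be replaced by the bound on $|\Omega_i|_{L_1}$ used in [22]. The proof adapts the sparse prior of Ren, Sun, Zhang and Zhou [18].

**Proposition 4.6** (An $L_1$ bound is not enough). Let $\beta\in\{1,2\}$, $n^2\le p\le e^{\sqrt n}$ and $n\to\infty$. There is a family of independent Gaussian sequences without change points such that:

(i) each satisfies Assumption 2.4 and $|\Omega_i|_{L_1}\le2$ for all $i$;

(ii) their covariances are smooth functions of $i/n$, with uniformly bounded derivatives up to order $\beta$;

(iii) $\omega_{i,12}\ge c(\log p/n)^{\beta/(2\beta+1)}$ for all $i$;

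(iv) a mixture of their laws is at total variation distance $o(1)$ from the law of i.i.d. $N(0,\mathrm{Id})$ data.

## 5. Proof of main results

### 5.1. Preliminary lemmas

In this subsection Assumptions 2.2–2.4 hold and $|S|\le s$. We relabel time so that $I=\{1,\ldots,N\}$ and $I'=\{1,\ldots,N'\}$, where $N'=N-w+1$.

For $e=(j,k)$ let $Y_{i,e}=X_{ij}X_{ik}$. Put $\vartheta_{h,e}=K(\theta_{h,j}+\theta_{h,k})$ for $h\ge0$, and $\vartheta_{h,e}=0$ for $h<0$. By Hölder's inequality and Assumption 2.2,
$$\|Y_{i,e}-Y_{i,e}^{\{l\}}\|_q\le\vartheta_{i-l,e},\qquad \sum_{h'\ge h}\vartheta_{h',e}\le C(h+1)^{-A}\quad(h\ge0). \tag{4}$$

We use two published inequalities. The first is the Nagaev inequality of [21, Theorem 2], in the nonstationary form given in the proof of [22, Lemma 7.1]. Under (4), the average $\bar Y$ of $g$ consecutive $Y_{i,e}$ satisfies
$$\mathbb P(|\bar Y-\mathbb E\bar Y|>x)\le C\varpi(g)(gx)^{-q}+Ce^{-cgx^2},\qquad x>0. \tag{5}$$
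Here $\varpi(g)$ equals $g$, $g(\log 2g)^{1+2q}$ or $g^{q/2-Aq}$, according as $A$ is greater than, equal to or less than $1/2-1/q$.

The second is [2, Theorem 2.1]. If $D_l$ are square integrable martingale differences and $V=\sum_l\{D_l^2+\mathbb E(D_l^2\mid\text{past})\}$, then
$$\mathbb P\Big(\Big|\sum_lD_l\Big|>x,\ V\le y\Big)\le2e^{-x^2/(2y)},\qquad x,y>0. \tag{6}$$
It extends to almost surely convergent infinite sums by Fatou's lemma.

Write $\mathcal G_l=\sigma(\varepsilon_l,\varepsilon_{l+1},\ldots)$. Every square integrable function $T$ of $\mathcal F_N$ has the expansion
$$T-\mathbb ET=\sum_{l\le N}D_l,\qquad D_l=\mathbb E(T\mid\mathcal G_l)-\mathbb E(T\mid\mathcal G_{l+1})=\mathbb E(T-T^{\{l\}}\mid\mathcal G_l). \tag{7}$$
The $D_l$ are martingale differences as $l$ decreases.

**Lemma 5.1.** Let $\bar Y=g^{-1}\sum_{i=t}^{t+g-1}Y_{i,e}$ and $\xi=\bar Y-\mathbb E\bar Y$. For each fixed $\eta>0$,
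$$\|\xi\|_2\le Cg^{-1/2},\qquad \|\bar Y-\mathbb E(\bar Y\mid\mathcal G_{t-g})\|_2\le Cg^{-1/2-A},\qquad \mathbb E\big(|\xi|\mathbf 1_{\{|\xi|>\eta\}}\big)\le C_\eta\, g^{-1-A}.$$

*Proof.* Apply (7) to $\bar Y$. Then $\|D_l\|_2\le c_l:=g^{-1}\sum_{i=t}^{t+g-1}\vartheta_{i-l,e}$. By (4), $\max_lc_l\le C/g$ and $\sum_lc_l\le C$, so $\sum_lc_l^2\le C/g$. If $l$ is restricted to $l<t-g$, both the maximum and the sum gain a factor $g^{-A}$. Orthogonality of the $D_l$ now gives the first two bounds.

The third follows by integrating (5), once we know that $\varpi(g)g^{-q}\le Cg^{-1-A}$. In the first case of the definition of $\varpi$, this holds because $q\ge2+A$. In the other two, $\varpi(g)g^{-q}$ equals $g^{-q(1/2+A)}$ up to a logarithmic factor, and $q(1/2+A)>1+A$. ∎

Put $\mu_{t,g}=\mathbb E\hat B_{t,g}=g^{-1}\sum_{i=t}^{t+g-1}B_i$ and
$$\pi_{t,r}(g)=\mu_{t,g}\,\mu_{t+2g,g}\cdots\mu_{t+2(r-1)g,g}.$$
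The next lemma bounds the bias due to dependence and clipping.

**Lemma 5.2.** If $t\in I'$ and $2rg\le w$, then $|\mathbb EP_{t,r}(g)-\pi_{t,r}(g)|_F\le Cr^2\lambda^rg^{-1-A}$.

*Proof.* Let $\hat B_a$ and $\mu_a$ be the matrices of the $a$th block, and put $\tilde B_a=\Pi(\hat B_a)$. Write $P_a=\tilde B_1\cdots\tilde B_a$ and $\pi_a=\mu_1\cdots\mu_a$, with $P_0=\pi_0=\mathrm{Id}$.

The map $\Pi$ is the Frobenius projection onto the convex set of symmetric matrices with spectral norm at most $\lambda$. It is therefore a contraction. It fixes every symmetric matrix within Frobenius distance $\lambda-\rho$ of $\mu_a$. Consequently
$$|\tilde B_a-\mu_a|_F\le|\hat B_a-\mu_a|_F,\qquad |\tilde B_a-\hat B_a|_F\le|\hat B_a-\mu_a|_F\,\mathbf 1_{\{|\hat B_a-\mu_a|_F>\lambda-\rho\}}.$$
Apply Lemma 5.1 to each entry, using $|\cdot|_F\le s|\cdot|_\infty$. Together with a telescoping sum, this gives
$$|\mathbb E\tilde B_a-\mu_a|_F\le Cg^{-1-A},\qquad \big\||P_a-\pi_a|_F\big\|_2\le Ca\lambda^ag^{-1/2}. \tag{8}$$

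Let $U_a=\mathbb E(\hat B_a\mid\mathcal G_{t+(2a-3)g})$. The product $P_{a-1}$ depends only on innovations before time $t+(2a-3)g$, so it is independent of $U_a$. Hence
$$\mathbb EP_a-\mathbb EP_{a-1}\,\mathbb E\tilde B_a=\mathbb E\big[(P_{a-1}-\mathbb EP_{a-1})(\tilde B_a-\Pi(U_a))\big].$$
Since $|\tilde B_a-\Pi(U_a)|_F\le|\hat B_a-U_a|_F$, the Cauchy–Schwarz inequality, (8) and Lemma 5.1 bound the Frobenius norm of this matrix by $Ca\lambda^ag^{-1/2}g^{-1/2-A}$. Now write
$$\mathbb EP_a-\pi_a=(\mathbb EP_a-\mathbb EP_{a-1}\mathbb E\tilde B_a)+\mathbb EP_{a-1}(\mathbb E\tilde B_a-\mu_a)+(\mathbb EP_{a-1}-\pi_{a-1})\mu_a.$$
The numbers $x_a=|\mathbb EP_a-\pi_a|_F$ thus satisfy $x_0=0$ and $x_a\le\lambda x_{a-1}+Ca\lambda^ag^{-1-A}$. Iterating proves the lemma. ∎

The next lemma shows that the bias due to the change points is linear in $g$.

**Lemma 5.3.** For each $r\ge1$ there is a matrix $F_r$, not depending on $g$, such that whenever $2rg\le w$,
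$$\Big|\sum_{t=1}^{N'}\pi_{t,r}(g)-\sum_{t=1}^{N'}B_t^r-gF_r\Big|_F\le Cr\lambda^rw.$$

*Proof.* Let $o_1,\ldots,o_r$ be independent, with $o_a$ uniform on $\{2(a-1)g,\ldots,(2a-1)g-1\}$. Then $0\le o_1<\cdots<o_r<w$, and $\pi_{t,r}(g)$ is the expectation of $B_{t+o_1}\cdots B_{t+o_r}$.

Fix the offsets and put
$$E_t=B_{t+o_1}\cdots B_{t+o_r}-B_{t+o_1}^r.$$
The sums $\sum_tB_{t+o_1}^r$ and $\sum_tB_t^r$ differ by $O(\lambda^rw)$, so it remains to evaluate $\sum_tE_t$.

Because $w\le m$, the range $(t+o_1,t+o_r]$ contains at most one change point. If it contains none, Assumption 2.3 and telescoping give $E_t=O(r\lambda^rw/n)$. If it contains $\tau$, and $t+o_b<\tau\le t+o_{b+1}$, the same argument gives
$$E_t=B_{\tau-1}^bB_\tau^{r-b}-B_{\tau-1}^r+O(r\lambda^rw/n).$$
As $N'\le n$, the remainders sum to $O(r\lambda^rw)$.

At most two change points in $I$ lie outside $(w,N']$. Each affects at most $w$ values of $t$, so together they contribute $O(\lambda^rw)$. For $\tau\in(w,N']$, exactly $o_{b+1}-o_b$ values of $t\in I'$ satisfy $t+o_b<\tau\le t+o_{b+1}$. This count has expectation $2g$. The lemma therefore holds with
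$$F_r=2\sum_{\tau\in\mathcal T\cap(w,N']}\ \sum_{b=1}^{r-1}\big(B_{\tau-1}^bB_\tau^{r-b}-B_{\tau-1}^r\big).\qquad∎$$

**Lemma 5.4.** Let $\eta_t$ be finitely many independent nonnegative random variables, let $v>1$, and put $b=(\sum_t\mathbb E\eta_t^v)^{1/v}$. Then
$$\Big\|\Big(\sum_t\eta_t-2\sum_t\mathbb E\eta_t\Big)_+\Big\|_v\le C_vb.$$

*Proof.* We may assume $0<b<\infty$. Let $\eta_t'=\eta_t\mathbf 1_{\{\eta_t\le b\}}$ and $\eta_t''=\eta_t-\eta_t'$. Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb Ee^{\eta_t'/b}\le e^{2\mathbb E\eta_t/b}$. Hence
$$\mathbb P\Big(\sum_t\eta_t'-2\sum_t\mathbb E\eta_t>x\Big)\le e^{-x/b}.$$
Also $\sum_t\mathbb E\eta_t''\le b^{1-v}\sum_t\mathbb E\eta_t^v=b$. Rosenthal's inequality for nonnegative summands then gives $\|\sum_t\eta_t''\|_v\le C_vb$. Adding the two parts completes the proof. ∎

The last lemma controls the stochastic error. Its polynomial term involves only $p^2$ events, although there are of order $p^s$ sets $S$.

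**Lemma 5.5.** With probability at least $1-\alpha-Cp^2(w/N)^{q\kappa}$,
$$\max_{1\le|S|\le s}|\hat Q(S)-\mathbb E\hat Q(S)|_\infty\le C\sqrt{\log(p/\alpha)/N}.$$

*Proof.* For $t\in I'$ and $h\ge0$, put $l=t+w-1-h$ and
$$\Lambda_{t,h,e}=\frac1w\sum_{i=t}^{t+w-1}|Y_{i,e}-Y_{i,e}^{\{l\}}|,\qquad \delta_{h,e}=\frac1w\sum_{h'=h-w+1}^{h}\vartheta_{h',e}.$$
By (4) and $\kappa<A$,
$$\|\Lambda_{t,h,e}\|_q\le\delta_{h,e},\qquad \sum_h\delta_{h,e}\le C,\qquad \sum_h(h+1)^\kappa\delta_{h,e}\le\sum_{h'\ge0}(h'+w)^\kappa\vartheta_{h',e}\le Cw^\kappa. \tag{9}$$
Telescope each product in (3), and use that $\Pi$ is a contraction and $g_r\ge w/(8r)$. This gives
$$|Z_t-Z_t^{\{l\}}|_F\le C\sum_{r\ge1}r\lambda^{r-1}\sum_{e\in S\times S}\Lambda_{t,h,e}\le C\sum_{e\in S\times S}\Lambda_{t,h,e}. \tag{10}$$

Define
$$\xi_{t,h,e}=\mathbb E(\Lambda_{t,h,e}\mid\mathcal G_l),\qquad \eta_{t,h,e}=\xi_{t,h,e}^2+\mathbb E(\xi_{t,h,e}^2\mid\mathcal G_{l+1}).$$
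The variable $\eta_{t,h,e}$ is a function of the $h+1$ innovations $\varepsilon_l,\ldots,\varepsilon_{t+w-1}$, and $\|\eta_{t,h,e}\|_{q/2}\le2\delta_{h,e}^2$.

Let $T$ be any entry of $\sum_tZ_t$. Expand it as in (7), and put $V=\sum_l\{D_l^2+\mathbb E(D_l^2\mid\mathcal G_{l+1})\}$. By (10), $|D_l|$ is at most $C$ times the sum of $\xi_{t,h,e}$ over $e\in S\times S$ and over the pairs $(t,h)$ with $t+w-1-h=l$. Minkowski's inequality gives
$$\sqrt V\le C\sum_{e\in S\times S}W_e,\qquad W_e=\sum_{h\ge0}\Big(\sum_{t\in I'}\eta_{t,h,e}\Big)^{1/2}. \tag{11}$$
The $p^2$ variables $W_e$ do not depend on $S$.

If $h+1\le N$, split $I'$ into residue classes modulo $h+1$. Each class has at most $2N/(h+1)$ members, and the $\eta_{t,h,e}$ within a class are independent. Applying Lemma 5.4 with $v=q/2$ to each class gives
$$\Big\|\Big(\sum_t\eta_{t,h,e}-4N\delta_{h,e}^2\Big)_+\Big\|_{q/2}\le CN\delta_{h,e}^2\min\Big(1,\frac{h+1}N\Big)^{1-2/q}.$$
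For $h+1>N$ the same bound follows from the triangle inequality. Now take square roots and sum over $h$. Since $\kappa\le1/2-1/q$, (9) yields
$$W_e\le C\sqrt N+W_e',\qquad \|W_e'\|_q\le C\sqrt N\,(w/N)^\kappa.$$

By Markov's inequality, $\max_eW_e'\le\sqrt N$ outside an event of probability $Cp^2(w/N)^{q\kappa}$. When this bound holds, (11) gives $V\le CN$ for every $S$ and every entry. Finally, apply (6) with $x=C\sqrt{N\log(p/\alpha)}$ and take a union bound over at most $p^{s+2}$ pairs of a set and an entry. ∎

### 5.2. Proof of main results

**Proof of Proposition 4.1.** By Lemma 5.5, only the bias remains to be bounded. Apply Lemmas 5.2 and 5.3 with $g=g_r$ and with $g=2g_r$. In (3), the terms in $F_r$ combine to $2g_rF_r-2g_rF_r=0$. Therefore
$$\Big|\mathbb E\hat Q(S)-\frac1{MN'}\sum_{t=1}^{N'}\sum_{r=0}^RB_t^r\Big|_F\le C\sum_{r\ge1}\lambda^r\Big\{r^2\Big(\frac{8r}w\Big)^{1+A}+\frac{rw}N\Big\}\le C\Big(w^{-1-A}+\frac wN\Big).$$
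Truncating (2) at $R$ costs at most $C\rho^R\le Ce^{-R/M^2}\le C(N^{-1}+w^{-1-A})$. Replacing the average over $I'$ by the average over $I$ costs $O(w/N)$. The result follows because $w/N\le N^{-1/2}$ and $w^{-1-A}\le m^{-1-A}+2N^{-1/2}$. ∎

**Proof of Theorem 4.2.** Take $s=2(1+dJ)$. We work on the event of Proposition 4.1 and denote its error bound by $\epsilon$. For a set $S$ with complement $T$, the Schur complement formula gives
$$(\bar\Omega_I)_{SS}-Q(S)=\frac1N\sum_{i\in I}\Omega_{i,ST}(\Omega_{i,TT})^{-1}\Omega_{i,TS}\succeq0. \tag{12}$$
For $j\in S$, let $\Delta_j(S)$ be the $(j,j)$ entry of this matrix. For $l\in T$, put
$$\psi_l=Q(S\cup\{l\})_{jj}-Q(S)_{jj}=\Delta_j(S)-\Delta_j(S\cup\{l\}).$$
Let $\mathcal N_j$ be the neighbourhood of $j$ in $\mathcal E(I)$. We claim that
$$\psi_l\ge0,\qquad \sum_{l\in T}\psi_l\le M^2\Delta_j(S),\qquad \sum_{l\in T\cap\mathcal N_j}\psi_l\ge M^{-2}\Delta_j(S). \tag{13}$$

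It suffices to prove this for the contribution of each time $i$. Let $x=\Omega_{i,Tj}$, $\Gamma=(\Omega_{i,TT})^{-1}$ and $y=\Gamma x$. The contribution to $\Delta_j(S)$ is $\Delta=x^\top\Gamma x$. The inverse of the submatrix of $\Omega_i$ on $T\setminus\{l\}$, padded with zeros, is $\Gamma-\Gamma_{\cdot l}\Gamma_{l\cdot}/\Gamma_{ll}$. So the contribution to $\psi_l$ is $y_l^2/\Gamma_{ll}\ge0$.

The eigenvalues of $\Gamma$ lie in $[M^{-1},M]$. Hence $|y|^2\le M\Delta$, which gives the second claim. The vector $x$ is supported on $T\cap\mathcal N_j$ and $|x|^2\le M\Delta$, so
$$\Delta^2=(x^\top y)^2\le M\Delta\sum_{l\in T\cap\mathcal N_j}y_l^2.$$
This gives the third claim.

Now consider a round of Step 2 that starts from a set $S$ with $\Delta_j(S)>4dM^2\epsilon$. Let $l^*$ maximize $\psi_l$ over $T\cap\mathcal N_j$. By (13),
$$\psi_{l^*}>4\epsilon,\qquad \sum_{l\in T}\psi_l\le dM^4\psi_{l^*}.$$
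Any $l$ whose estimated score is at least that of $l^*$ has $\psi_l\ge\psi_{l^*}-2\epsilon>\psi_{l^*}/2$. There are fewer than $2dM^4\le J$ such nodes, so $l^*$ is selected.

Thus either some round starts with $\Delta_j\le4dM^2\epsilon$, or each of the $d$ rounds adds a new member of $\mathcal N_j$. In the second case $\mathcal N_j\subset S_j$ and $\Delta_j(S_j)=0$. Since $\Delta_j$ is nonincreasing in $S$, in both cases $\Delta_j(S)\le4dM^2\epsilon$ for all $S\supset S_j$. For $S=S_j\cup S_k$, positive semidefiniteness in (12) gives
$$|\hat\omega_{jk}-\bar\omega_{jk}|\le\epsilon+\sqrt{\Delta_j(S)\Delta_k(S)}\le(1+4dM^2)\epsilon.\qquad∎$$

**Proof of Theorem 4.3.** Apply Theorem 4.2 with $\alpha/|\mathcal I|$ to each interval. For large $C_0$ we obtain $|\hat\Omega_I-\bar\Omega_I|_\infty<u_I$ for all $I\in\mathcal I$, with the stated probability. Both inclusions follow, because $\bar\omega_{jk}=0$ for pairs outside $\mathcal E(I)$. ∎

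**Proof of Theorem 4.4.** We first represent one Gaussian sequence in two ways, and then let it drive the covariance matrix. Put $\delta=m^{-1-A}/4$, so that $4m\delta\le1$. The sequences $a_h$ and $b_h$ below vanish outside $1\le h\le m-1$.

*Coefficients.* The continuous map $a\mapsto(\delta+\sum_la_la_{l+h})_h$ sends $[0,2\delta]^{m-1}$ into itself. By Brouwer's theorem it has a fixed point $a$. If $0\le b_h\le a_h$ for all $h$, then $0\le\sum_lb_lb_{l+h}\le\sum_la_la_{l+h}\le a_h$. So the map $b\mapsto(a_h-\sum_lb_lb_{l+h})_h$ has a fixed point $b$ in $\prod_h[0,a_h]$. We have
$$\delta+\sum_la_la_{l+h}=a_h=b_h+\sum_lb_lb_{l+h},\qquad1\le h\le m-1. \tag{14}$$
Put $v=1+\sum_ha_h^2\le2$ and $v'=\delta+\sum_h(a_h^2-b_h^2)>0$.

*Two representations.* Let $\xi_i,\xi_i',\xi_i^{(k)}$ be independent standard normal variables, and define
$$W_i^*=\xi_i+\sum_hb_h\xi_{i-h}+\sqrt{v'}\,\xi_i'.$$
By (14), this stationary sequence has variance $v+\delta$ and autocovariance $a_h$ at every lag $h\ge1$.

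For a real sequence $z=(z_k)$, define
$$W_i^z=z_k+\xi_i^{(k)}+\sum_ha_h\xi_{i-h}^{(k-1)},\qquad k=\lfloor i/m\rfloor.$$
On the $k$th segment this sequence is stationary with marginal law $N(z_k,v)$.

Now draw the $z_k$ independently from $N(0,\delta)$, and call this prior $\pi$. The resulting sequence is centred Gaussian with variance $v+\delta$. Its covariance between times $i$ and $i+h$, for $h\ge1$, is as follows.

- In the same segment, $h\le m-1$ and the covariance is $\delta+\sum_la_la_{l+h}=a_h$.
- In adjacent segments $k$ and $k+1$, only the variable $\xi_i^{(k)}$ can be shared, and the covariance is $a_h$.
- In segments further apart, $h>m$ and the covariance is $0=a_h$.

Hence the $\pi$-mixture of the laws of $W^z$ is the law of $W^*$.

*Observations.* Let $c_0=1/20$. Let $\Psi(x)$ be the symmetric $p\times p$ matrix with unit diagonal whose only other nonzero entries are
$$\Psi_{13}(x)=\Psi_{23}(x)=c_0e^{v/2}\sin x,\qquad \Psi_{12}(x)=\frac{c_0^2}2\big(1-e^{2v}\cos2x\big),$$
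and their transposes. Its off-diagonal absolute row sums are below $1/2$, so its eigenvalues lie in $[1/2,2]$. It follows that $x\mapsto\Psi(x)^{1/2}$ is Lipschitz with an absolute constant.

Take i.i.d. $N(0,\mathrm{Id})$ vectors $\zeta_i$, independent of everything else. Define $\mathbb P_*$ and $\mathbb P_z$ by
$$X_i=\Psi(W_i^*)^{1/2}\zeta_i\qquad\text{and}\qquad X_i=\Psi(W_i^z)^{1/2}\zeta_i,$$
respectively. Property (iii) follows from the identity in law just proved.

*Graphs.* Under $\mathbb P_z$ we have $\Sigma_i=\mathbb E\Psi(W_i^z)$ with $W_i^z\sim N(z_k,v)$. Its entries are
$$\sigma_{13}=\sigma_{23}=c_0\sin z_k,\qquad \sigma_{12}=\frac{c_0^2}2(1-\cos2z_k)=\sigma_{13}\sigma_{23}.$$
The cofactor of the $(1,2)$ entry vanishes, which proves (ii). Under $\mathbb P_*$,
$$\sigma_{13}=\sigma_{23}=0,\qquad \sigma_{12}=\frac{c_0^2}2(1-e^{-2\delta})\ge\frac{c_0^2\delta}2.$$
Since $|\omega_{12}|=\sigma_{12}/(1-\sigma_{12}^2)$, this proves (i).

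*Membership in the class.* Assumptions 2.3–2.5 are clear, the degree being at most 2. Let $\varepsilon_i$ collect all the normal variables with time index $i$. In both constructions $\|X_{ij}\|_{2q}$ and $\theta_{0,j}$ are at most $C_q$. By the Lipschitz property, $\theta_{h,j}\le C_qa_h\le2C_q\delta$ for $1\le h<m$, and $\theta_{h,j}=0$ for $h\ge m$. Therefore
$$\|X_{\cdot j}\|_{2q,A}\le C_q(1+2\delta m^{1+A})\le2C_q,$$
which is Assumption 2.2. ∎

**Proof of Theorem 4.5.** Thresholding $\tilde\Omega$ at $u/2$ gives both inclusions whenever its error is below $u/2$. So it suffices to prove the first statement. We treat separately the cases in which each term of $\epsilon_N(1)$ is the larger one.

Suppose that $u\le m^{-1-A}/3200$. Success requires $\{1,2\}\in\tilde{\mathcal E}$ under $\mathbb P_*$ and $\{1,2\}\notin\tilde{\mathcal E}$ under every $\mathbb P_z$. By Theorem 4.4(iii), the smallest success probability is at most $1/2$.

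Suppose instead that $u\le u_0:=\{\log p/(24N)\}^{1/2}$. Let $\mathbb P_0$ be the law of i.i.d. $N(0,\mathrm{Id})$ data. For $1\le j\le\lfloor p/2\rfloor$, let $\mathbb P_j$ be the same except that coordinates $2j-1$ and $2j$ have correlation $u_0$ on $I$. These laws belong to $\mathcal P(m,I)$ because $N\ge m$. The chi-squared divergence of the uniform mixture of the $\mathbb P_j$ from $\mathbb P_0$ is
$$\frac{(1-u_0^2)^{-N}-1}{\lfloor p/2\rfloor}\le\frac{3(p^{1/12}-1)}p\le\frac14.$$
The total variation distance is therefore at most $1/4$. Success requires $\tilde{\mathcal E}$ to be empty under $\mathbb P_0$ and nonempty under every $\mathbb P_j$. Hence one of these laws has success probability at most $5/8$. ∎

**Proof of Proposition 4.6.** Put $b=(\log p/n)^{1/(2\beta+1)}$, $h=b^\beta/10$ and $D=\lfloor1/(8h)\rfloor$. Let $\varphi$ be smooth, with $0\le\varphi\le1$, equal to 1 on $[-1/2,1/2]$ and supported in $(-1,1)$.

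Choose $2D$ disjoint subsets of $\{3,\ldots,p\}$, each of size at least $p/(4D)$. Call half of them even and half odd. For $k=0,\ldots,\lceil1/b\rceil$, form a set $T_k$ by drawing one uniform element from each subset with the parity of $k$, all draws being independent. Define
$$f(t)=h\sum_k\varphi(t/b-k)\mathbf 1_{T_k}\in\mathbb R^p,\qquad X_i=\zeta_i+f(i/n)(\zeta_{i1}+\zeta_{i2}),$$
where the $\zeta_i$ are i.i.d. $N(0,\mathrm{Id})$.

At each $t$ at most two bumps are nonzero, and at least one equals 1. For large $n$ this gives $\sum_lf_l\le1/4$ and $h/16\le|f|^2\le h/4$. Given the sets $T_k$, the precision matrix has quadratic form
$$x_1^2+x_2^2+\sum_{l\ge3}\{x_l-f_l(x_1+x_2)\}^2.$$
So $\omega_{12}=|f|^2$, and (i) and (iii) follow. Property (ii) holds because $h\le b^\beta$.

Let $\mathcal L_f$ be the likelihood ratio with respect to the law $\mathbb P_0$ of i.i.d. standard normal data, and let $\tilde f$ be an independent draw with sets $\tilde T_k$. Conditioning on the first two coordinates gives
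$$\mathbb E_0(\mathcal L_f\mathcal L_{\tilde f})=\prod_{i=1}^n\big\{1-4f(i/n)^\top\tilde f(i/n)\big\}^{-1/2}\le\exp\Big(12nbh^2\sum_k|T_k\cap\tilde T_k|\Big).$$
Here we used that each bump covers at most $3nb$ sample points and that consecutive bumps use disjoint coordinates.

The sum in the exponent consists of at most $3D/b$ independent Bernoulli variables, each with mean at most $4D/p$. Also $12nbh^2=0.12\log p$ and $D^2/b\le2n$. The chi-squared divergence of the mixture from $\mathbb P_0$ is thus at most $\exp(24np^{-0.88})-1$, which tends to zero because $p\ge n^2$. This proves (iv). ∎

## References

1. A. Belloni, V. Chernozhukov and C. Hansen. Inference on treatment effects after selection among high-dimensional controls. *Rev. Econ. Stud.* 81, 2014.
2. B. Bercu and A. Touati. Exponential inequalities for self-normalized martingales with applications. *Ann. Appl. Probab.* 18, 2008.
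3. T. Cai, W. Liu and X. Luo. A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *J. Amer. Statist. Assoc.* 106, 2011.
4. X. Chen, M. Xu and W. B. Wu. Covariance and precision matrix estimation for high-dimensional time series. *Ann. Statist.* 41, 2013.
5. A. Das and D. Kempe. Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection. *ICML*, 2011.
6. G. Dhaene and K. Jochmans. Split-panel jackknife estimation of fixed-effect models. *Rev. Econ. Stud.* 82, 2015.
7. F. X. Diebold and A. Inoue. Long memory and regime switching. *J. Econometrics* 105, 2001.
8. A. J. Gibberd and S. Roy. Multiple changepoint estimation in high-dimensional Gaussian graphical models. arXiv:1712.05786.
9. N. Hao, Y. S. Niu and H. Xiao. Equivariant variance estimation for multiple change-point model. *Electron. J. Stat.* 17, 2023.
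10. J. Jacod and M. Rosenbaum. Quarticity and other functionals of volatility: efficient estimation. *Ann. Statist.* 41, 2013.
11. M. Kolar and E. P. Xing. Estimating networks with jumps. *Electron. J. Stat.* 6, 2012.
12. W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.
13. B. Li, L. Bai and W. Wu. Asymptotic uniform false discovery rate control for inference of time-varying correlations. arXiv:2512.10467.
14. J. Lu, M. Kolar and H. Liu. Post-regularization inference for time-varying nonparanormal graphical models. *J. Mach. Learn. Res.* 18, 2018.
15. N. Meinshausen and P. Bühlmann. High-dimensional graphs and variable selection with the Lasso. *Ann. Statist.* 34, 2006.
16. H.-G. Müller and U. Stadtmüller. Discontinuous versus smooth regression. *Ann. Statist.* 27, 1999.
17. J. Neyman and E. L. Scott. Consistent estimates based on partially consistent observations. *Econometrica* 16, 1948.
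18. Z. Ren, T. Sun, C.-H. Zhang and H. H. Zhou. Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.* 43, 2015.
19. N. Tran, O. Abramenko and A. Jung. On the sample complexity of graphical model selection from non-stationary samples. arXiv:1701.04724.
20. W. B. Wu. Nonlinear system theory: another look at dependence. *Proc. Natl. Acad. Sci. USA* 102, 2005.
21. W. B. Wu and Y. N. Wu. Performance bounds for parameter estimates of high-dimensional linear models with correlated errors. *Electron. J. Stat.* 10, 2016.
22. M. Xu, X. Chen and W. B. Wu. Estimation of dynamic networks for high-dimensional nonstationary time series. *Entropy* 22, 2020. Numbering follows arXiv:1911.06385.
23. Q. Zhang, Y. Zheng and J. Honorio. Meta learning for support recovery in high-dimensional precision matrix estimation. arXiv:2006.12598.
24. S. Zhou, J. Lafferty and L. Wasserman. Time varying undirected graphs. *Mach. Learn.* 80, 2010.
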